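# Induction of general logic programs from recursive dependencies with spurious clauses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martin and Vrain showed that a function-free general logic program proves its examples in Fitting semantics if it is extensionally correct and its recursive dependencies prove them. One spurious clause can destroy this hypothesis. We require only that some unknown subprogram of $m$ candidate clauses satisfy it, on each of a collection of learning tasks with at most $n$ examples each. A randomized algorithm then builds a program, with invented predicates, that proves all the examples once undefined background atoms are read as false. Given enough independent tasks, this program also succeeds on a new task with high probability.

If at most $k$ candidates are spurious, the time and the number of tasks needed are $(mn)^{O(1+(k\log n)^{1/3})}$, up to factors polynomial in the size of the ground instantiation and in the accuracy parameters. The case $k=0$ is the original theorem. For tasks of polynomial size the bound is subexponential in $m$, although the exponential time hypothesis excludes such a bound for finding the subprogram itself. The bound can be made polynomial if and only if DNF formulas are PAC learnable in polynomial time. If sufficiently strong pseudorandom functions exist, it fails for the well-founded semantics.

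## 1 Introduction

Empirical systems in Inductive Logic Programming often judge a clause extensionally: they answer its recursive calls by looking at the examples. A recursive program built in this way may be unable to prove those examples. Martin and Vrain [20] addressed this problem for general programs, whose clauses may contain negation. From a program $\mathcal P$ and examples $E$ they extract a ground program $\mathcal P_{rec}$, the set of recursive dependencies. Their main result, Theorem 2 of [20], states that if $\mathcal P$ is extensionally correct and $\mathcal P_{rec}$ proves $E$, then $\mathcal P$ proves $E$ in Fitting semantics. We say that $\mathcal P$ *passes the test* when it satisfies this hypothesis.

The theorem concerns only the given examples, and it applies only after the right clauses have been chosen. The following example, adapted from [20], shows how fragile that choice is.

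**Example 1.** Take the domain $\{0,1,2\}$, the usual predicates $zero$ and $succ$, the examples $E=\{even(0),\neg even(1),even(2)\}$, and the clauses

$$
\begin{array}{ll}
C_0: & even(X)\leftarrow zero(X).\\
C_1: & even(X)\leftarrow succ(Y,X),\neg even(Y).\\
C_2: & even(X)\leftarrow succ(X,Y),\neg even(Y).
\end{array}
$$

The program $\{C_0,C_1\}$ passes the test. No example contradicts $C_2$, but adding it makes $even(1)$ and $even(2)$ undefined.

In this paper we allow a program $\mathcal C$ of $m$ candidate clauses to contain up to $k$ such *spurious* clauses. We assume only that some unknown $\mathcal P\subseteq\mathcal C$, with at most $s$ clauses, passes the test. The data are *tasks*, each consisting of a knowledge base and at most $n$ examples. Trying all subprograms takes up to about $\min\{m^k,m^s,2^m\}$ tests.

Theorem 1 avoids this enumeration. It builds a program with invented predicates that proves the examples of all the given tasks, undefined background atoms being read as false. With enough random tasks, the program also proves the examples of most unseen tasks. Up to polynomial factors, the cost is

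$$(mn)^{O(\theta)},\qquad \theta=1+\min\{(k\log n)^{1/3},\ (s\log n)^{1/2}\}.$$

For $n$ polynomial in $m$, this is at most $2^{O(m^{1/3}\log^{4/3}m)}$. No stratification, ordering of the examples or query is needed. To our knowledge, no worst-case guarantee substantially better than enumeration was known for this problem.

Three further results explain the form of the theorem.

- Under the exponential time hypothesis, no algorithm finds a suitable subprogram of $\mathcal C$ in time $2^{o(m)}$ (Theorem 2).
- The cost can be made polynomial exactly when DNF formulas are PAC learnable in polynomial time (Theorem 3).
- Under cryptographic assumptions, the bound fails for the well-founded semantics. It also fails if $\mathcal P$ is only assumed to prove the examples (Theorem 4).

Earlier guarantees cover other situations. For definite programs with total examples and least-model semantics, one can keep every clause that the examples do not contradict. This elimination method underlies the learnability of clausal theories [8] and the Top program [21]. Example 1 shows that it is insufficient here. Cohen gave polynomial algorithms for very restricted recursive definite programs [5], and proved DNF-hardness and cryptographic hardness for larger classes [6]. In those lower bounds the recursive calls are unlabelled, whereas in Theorem 3 every atom is labelled. The complexity of finding a hypothesis under stable semantics is studied in [19].

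Our proofs use several known techniques. Training one rule per round comes from forward training [22]. Lemma 2 adapts boosting [11] to multiple-instance data, following Sabato and Tishby [23]. Lemma 3 adapts the agnostic learner for disjunctions of Diakonikolas, Kane and Ren [9]; see also [4], and [18] for the exponent $1/3$ for DNF. Reductions from DNF learning to multiple-instance and reliable learning appear in [1, 17]. Our contribution is to connect recursion through negation with these problems in both directions, and to separate Fitting semantics from the well-founded semantics.

## 2 Semantics

### 2.1 Programs and interpretations

Programs have no function symbols other than constants. There is a finite set of basic predicates and a target predicate $q$. Variables range over a finite domain $U$ containing the constants of the program, and $Inst_{\mathcal P}$ is the set of ground instances of the clauses of $\mathcal P$.

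An *interpretation* is a consistent set $I=I^+\cup\neg I^-$ of ground literals. A literal is *false in* $I$ if its complement belongs to $I$. An interpretation is *total* if it gives a value to every atom of its predicates.

The knowledge base is represented by an interpretation $B$ of the basic predicates. We write $\overline B$ for the total interpretation obtained by making its undefined atoms false.

**Definition 1.** *For an interpretation $I$ of the non-basic predicates, $\mathcal F_{\mathcal P,B}(I)$ consists of the following non-basic literals:*

- *$a$, if some clause of $Inst_{\mathcal P}$ with head $a$ has its body in $I\cup B$;*
- *$\neg a$, if every clause of $Inst_{\mathcal P}$ with head $a$ has a body literal false in $I\cup B$.*

This operator is monotone in $I$ and in $B$. Its least fixpoint $\mathcal M_{\mathcal P}(B)$ is the Fitting semantics [10] of $\mathcal P$ over $B$. When a program has invented predicates, we restrict $\mathcal M_{\mathcal P}(B)$ to $q$.

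### 2.2 Learning tasks

**Definition 2.** *A* task *is a triple $(U,B,E)$, where $E=E^+\cup\neg E^-$ is an interpretation of $q$. The atoms of $E^+$ and $E^-$ are the positive and negative examples.*

Throughout, $\mathcal C$ is a set of $m\ge1$ candidate clauses with head predicate $q$, and their bodies use $q$ and the basic predicates. The integer $n\ge2$ bounds $|E|$. The integer $g\ge m,n$ bounds the total size of a task, its Herbrand base and $Inst_{\mathcal C}$. For bounded arities and a bounded number of variables per clause, $g$ can be taken polynomial in $|U|$ and the size of the input. The notation $\log$ means the logarithm in base 2.

## 3 Validation by recursive dependencies

We use two criteria from [20]. A program satisfies *strong induction* on a task if $E\subseteq\mathcal M_{\mathcal P}(B)$. It satisfies *reformulation* if $E=\mathcal M_{\mathcal P}(B)$.

A ground clause *covers* its head if its body is contained in $E\cup B$. A program covers an atom if one of its instances does. A clause or a program *rejects* an atom $a$ if each of its instances with head $a$ has a body literal false in $E\cup B$.

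**Definition 3** [20]**.** *Let $\mathcal P$ cover all positive examples and reject all negative examples. The ground program $\mathcal P_{rec}$, over the atoms of $E^+\cup E^-$, contains the following* dependencies*:*

- *for each instance that covers a positive example, the clause obtained by keeping only its $q$-literals;*
- *for each instance whose head is a negative example and which has no basic literal false in $B$, the clause obtained by keeping only its $q$-literals that are false in $E$.*

*Such a program $\mathcal P$* passes the test *if $E\subseteq\mathcal M_{\mathcal P_{rec}}$.*

The next lemma restates the test. It is a variant of the level-mapping characterization of Fitting semantics [14], and is proved in annex A.

**Lemma 1.** *$\mathcal P$ passes the test if and only if $E$ has an enumeration $e_1,e_2,\ldots$ such that $e_i\in\mathcal F_{\mathcal P,B}(\{e_1,\ldots,e_{i-1}\})$ for all $i$. Consequently:*

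1. *passing the test implies strong induction;*
2. *reformulation implies passing the test;*
3. *a program that passes the test over $B$ also passes it over $\overline B$.*

The first consequence is the Martin–Vrain theorem. By the second, the test is equivalent to strong induction when $E$ is total. For a known program and total examples, the hypothesis therefore cannot be weakened. We now drop the assumption that the program is known.

## 4 Spurious clauses

### 4.1 Motivation and algorithm

Suppose that an unknown $\mathcal P\subseteq\mathcal C$ passes the test on every task. Call a clause *spurious* if it lies in $\mathcal C\setminus\mathcal P$. Call a set of clauses spurious if it is disjoint from $\mathcal P$; this includes the empty set.

After deleting the clauses that fail to reject a negative example, the remaining clauses can safely be used to derive truth. The difficulty is to derive falsity, since a spurious clause can prevent an atom from failing. We will replace the rule "all clauses have failed" by a learned rule.

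**Definition 4.** *Let $S_t$ be an interpretation of $q$, and let $a$ be a ground $q$-atom.*

- *$a$ is* undecided *if neither $a$ nor $\neg a$ belongs to $S_t$.*
- *$a$* fires *if a remaining clause has an instance with head $a$ and body in $S_t\cup\overline B$.*
- *The* live set *$A_t(a)$ consists of the remaining clauses that have an instance with head $a$ and no body literal false in $S_t\cup\overline B$.*
- *The task is* blocked *if $E\not\subseteq S_t$ and no undecided positive example fires.*

As long as $S_t$ does not contradict $E$, the live set of a positive example is never spurious. Moreover, a blocked task has an undecided negative example whose live set is spurious. We do not know which example it is, and we will not try to identify it. It is enough to refute one undecided negative example in each blocked task while refuting no positive example. Figure 1 does this.

> - Replace $B$ by $\overline B$ in every task.
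> - Delete each clause that fails to reject some negative example of some task.
> - Set $S_0=\emptyset$ in every task.
> - For $t=0,\ldots,n-1$:
>   - Let $\mathcal A$ be the family of live sets of the positive examples of all tasks.
>   - For each blocked task, form a *bag* containing the live sets of its undecided negative examples.
>   - Compute a Boolean circuit $h_t$, taking a subset of $\mathcal C$ as input, that is $0$ on $\mathcal A$ and $1$ on at least one member of each bag.
>   - In each task, obtain $S_{t+1}$ from $S_t$ by treating every undecided atom $a$ as follows: add $a$ if it fires; otherwise add $\neg a$ if $h_t(A_t(a))=1$.
> - Output a general program $H$ that computes $S_n$.

Figure 1: The learning algorithm

Once the remaining clauses and the circuits are fixed, the computation of $S_n$ does not use $E$. It can therefore be applied to a new knowledge base.

**Example 2.** In Example 1, round 0 derives $even(0)$. The task is then blocked. The positive examples have live sets $\{C_0,C_2\}$ and $\{C_1\}$, and the only bag has the single member $\{C_2\}$. The circuit $h_1$ distinguishes this set from the other two and refutes $even(1)$. In round 2, $even(2)$ fires.

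### 4.2 Correctness of the learned program

For given integers $k$ and $s$, put

$$\theta=1+\min\{(k\log n)^{1/3},\ (s\log n)^{1/2}\},\qquad K=(mn)^{c\theta},$$

where $c$ is a sufficiently large absolute constant. One may always take $k=s=m$.

**Theorem 1.** *There is a randomized algorithm with the following property. It receives $\mathcal C$, $k$, $s$, $n$, a number $\delta\in(0,1)$ and $N\ge1$ tasks. Assume that some $\mathcal P\subseteq\mathcal C$ with $|\mathcal P|\le s$ and $|\mathcal C\setminus\mathcal P|\le k$ passes the test on each task. The algorithm runs in time $K\cdot\mathrm{poly}(N,g,\log(1/\delta))$ and, with probability at least $1-\delta$, outputs a general program $H$ such that:*

1. *$E\subseteq\mathcal M_H(\overline B)$ for each of the $N$ tasks;*
2. *$H$ uses only constants of $\mathcal C$, and is determined by $\mathcal C$, $n$ and at most $K\log(Ng)$ further bits.*

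*Suppose in addition that the tasks are drawn independently from an arbitrary distribution on tasks that respect the bounds $n,g$ and on which $\mathcal P$ passes the test. If*

$$\varepsilon N\ge K\ln(Ng)+\ln(2/\delta),$$

*then, with probability at least $1-2\delta$:*

3. *$E\subseteq\mathcal M_H(\overline B)$ holds on a new random task with probability at least $1-\varepsilon$.*

*If all knowledge bases are total and $\mathcal P$ satisfies reformulation on all tasks, a variant of the algorithm gives the same conclusions with $E=\mathcal M_H(B)$.*

The proof is in annex C. For $k=0$ the algorithm returns $\mathcal C$. In that case $\overline B$ can be replaced by $B$, and conclusion 1 is the Martin–Vrain theorem. For total knowledge bases, conclusion 1 is strong induction for every $k$.

**Remark.** On a few small tasks, conclusion 1 alone could be obtained by memorizing the data. The content of the theorem is that the description of $H$ grows only logarithmically with the data, which gives conclusion 3. The saving in time has a price: enumeration needs only $O((m+\log(1/\delta))/\varepsilon)$ random tasks.

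The theorem also applies to a single large knowledge base, the setting of [20].

**Corollary 1.** *Consider one task with $N$ examples, on which some $\mathcal P$ as above passes the test. Let $\mathcal C'$ consist of the candidates that reject all negative examples. Draw an edge from the head of each dependency of $\mathcal C'_{rec}$ to each atom of its body. Suppose that each example reaches at most $n$ examples, itself included. Then conclusions 1 and 2 hold, with the same time and probability bounds, for this value of $n$.*

### 4.3 Computation of the refutation rules

For a distribution $\mu$ and a function $f$, write $\mu(f)$ for the expectation of $f$.

**Definition 5.** *A* separator of cost $\Lambda$*, where $\Lambda$ is a positive integer, is a randomized algorithm whose input consists of two distributions $\mu,\nu$ on subsets of $\mathcal C$, given as tables of rational probabilities. It runs in time polynomial in $\Lambda$ and the input size. Suppose that, for some $\mathcal P$ within the bounds $k,s$, the spurious sets have probability at least $1/n$ under $\mu$ and probability $0$ under $\nu$. Then, with probability at least $1/\Lambda$, it outputs a Boolean circuit $f$, described by at most $\Lambda$ bits, such that*

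$$\mu(f)-\nu(f)\ge1/\Lambda .$$

**Lemma 2.** *Let $\mathcal A$ be a family of non-spurious sets. Consider bags that each have at most $n$ members, at least one of which is spurious. Let $Q\ge2$ bound the number of pairs formed by a bag and a member of $\mathcal A$. With a separator of cost $\Lambda$, one can find, with probability at least $1-\delta$, a circuit that is $0$ on $\mathcal A$ and $1$ on some member of each bag. It is determined by $O(\Lambda^3\log Q)$ bits, and the time is polynomial in $\Lambda$, the input size and $\log(1/\delta)$.*

**Lemma 3.** *There is a separator of cost $(mn)^{O(\theta)}$.*

Both lemmas are proved in annex B. Annex C shows that *any* separator of cost $\Lambda$ gives Theorem 1 with $K=(\Lambda mn)^{O(1)}$. We do not claim that the exponents in Lemma 3 are optimal, and any cheaper separator improves the theorem directly.

## 5 Limits of the method

The lower bounds use the candidate programs

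$$\mathcal W_m=\{C_1,\ldots,C_m\},\qquad C_j:\ q(X)\leftarrow r_j(X,Y),\neg q(Y).$$

These clauses have the same shape as the recursive clauses of Example 1.

### 5.1 Selection of a subprogram

The program $H$ is in general not a subprogram of $\mathcal C$. The next result, proved in annex D, gives the reason.

**Theorem 2.** *Deciding whether some subprogram of $\mathcal W_m$ passes the test on a given task is NP-complete, even for total $B$ and $E$. Under the exponential time hypothesis [15], such a subprogram cannot be found in time $2^{o(m)}\mathrm{poly}(g)$, even when it is promised to exist and $n,g$ are polynomial in $m$. The same holds for randomized algorithms under the randomized version of the hypothesis.*

### 5.2 Learning in polynomial time

The remaining lower bounds allow an arbitrary form of output.

**Definition 6.** *A* predictor *receives $\mathcal C,n,g$ and draws tasks from an unknown distribution. All these tasks satisfy a specified promise with respect to one unknown $\mathcal P\subseteq\mathcal C$. With probability at least $9/10$, the predictor outputs a deterministic procedure that maps $(U,B)$ to an interpretation, and this interpretation contains $E$ for a random task with probability at least $9/10$. The time of the predictor bounds both learning and one run of the procedure.*

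By PAC learning of DNF we mean distribution-free learning from random examples, with Boolean circuits as hypotheses.

**Theorem 3.** *The following statements are equivalent.*

1. *DNF formulas are PAC learnable in polynomial time.*
2. *Theorem 1 holds with $K$ polynomial in $m$ and $n$.*
3. *There is a polynomial-time predictor for $\mathcal W_m$ under the promise that $B$ and $E$ are total, $\mathcal P$ passes the test, and $\mathcal P_{rec}$ is acyclic.*

*More precisely, a predictor as in 3 with time $R(m,n)$ gives a learner for DNF formulas with $v$ variables and $z$ terms whose time is polynomial in $R(2v,2z(v+5))$, $v$, $z$, $1/\varepsilon$ and $\log(1/\delta)$.*

The proof is in annex E. Statement 1 is false under an assumption on the hardness of refuting random SAT formulas [7].

### 5.3 Other semantics and weaker hypotheses

A set $X$ of atoms is *unfounded* with respect to $I$ if every instance with head in $X$ has a body literal false in $I\cup B$ or a positive body atom in $X$. The well-founded semantics [25] extends Fitting's iteration by making all unfounded sets false. Martin and Vrain note that their framework can also use this semantics. For Theorem 1, the choice matters.

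**Theorem 4.** *Consider either of the following promises, with $B$ total:*

- *(a) $E$ is total and is the well-founded model of $\mathcal P$ over $B$;*
- *(b) $E\subseteq\mathcal M_{\mathcal P}(B)$ in Fitting semantics.*

*If one-way functions exist, no predictor for that promise runs in time polynomial in $m,n,g$. Suppose further that, for some $\alpha>1/3$, there is a polynomial-time pseudorandom function with $\kappa$-bit keys and inputs that is secure against time $2^{\kappa^\alpha}$. Then no predictor for that promise runs in time $(mn)^{O(1+(m\log n)^{1/3})}\mathrm{poly}(g)$.*

Part (b) is a standard hardness argument in the spirit of [6]. In part (a), the computation stays hidden although every atom is labelled. The proof is in annex F.

## 6 Conclusion

Recursive dependencies can be used before the correct clauses are known. If some subprogram of the candidates passes the test, a program that proves the examples over the completed knowledge bases, and generalizes to new tasks, can be built without finding that subprogram. For tasks of polynomial size, the time is subexponential in the number of candidates. Whether polynomial time suffices is equivalent to the DNF learning problem.

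Two questions remain. Our program reads undefined background atoms as false, and we do not know whether this can be avoided at the same cost. We also assume that one subprogram passes the test on every task, so noisy examples are not covered.

## A Proof of lemma 1

An enumeration as in the lemma gives $E\subseteq\mathcal F_{\mathcal P,B}(E)$ by monotonicity. This inclusion says that $\mathcal P$ covers the positive examples and rejects the negative ones. We may therefore assume these two conditions in both directions of the proof.

We show that $\mathcal F_{\mathcal P_{rec}}(I)=E\cap\mathcal F_{\mathcal P,B}(I)$ for every $I\subseteq E$.

– Let $a\in E^+$. An instance with head $a$ and body in $I\cup B$ covers $a$. Such an instance thus exists exactly when some dependency with head $a$ has its body in $I$. Also, $a$ has a dependency whose body lies in $E$, so $\neg a\notin\mathcal F_{\mathcal P_{rec}}(I)$.

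– Let $a\in E^-$. A literal false in $I$ is false in $E$. Hence every instance with head $a$ has a literal false in $I\cup B$ exactly when every dependency with head $a$ has a literal false in $I$. Each such dependency has a nonempty body consisting of literals false in $E$, so $a\notin\mathcal F_{\mathcal P_{rec}}(I)$.

Thus $\mathcal M_{\mathcal P_{rec}}$ is the least fixpoint of $I\mapsto E\cap\mathcal F_{\mathcal P,B}(I)$. If this fixpoint is $E$, list its literals in order of appearance in the iteration. Conversely, given an enumeration, induction shows that every $e_i$ belongs to the fixpoint.

The same induction gives $e_i\in\mathcal M_{\mathcal P}(B)$, which proves consequence 1. For consequence 2, list $\mathcal M_{\mathcal P}(B)$ in order of appearance. Consequence 3 follows from monotonicity in $B$. ∎

## B Proofs of lemmas 2 and 3

**Proof of lemma 2.** If there is no bag, return $0$. Otherwise, if $\mathcal A$ is empty, return $1$.

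In the remaining case, put $\gamma=1/\Lambda$ and give weight $1$ to each pair $\pi=(\beta,A)$, where $\beta$ is a bag and $A\in\mathcal A$. The gain of a Boolean function $f$ on this pair is

$$G_f(\pi)=\frac1{|\beta|}\sum_{A'\in\beta}f(A')-f(A)\in[-1,1].$$

Perform $L=4\Lambda^2\lceil\log Q\rceil+1$ iterations. In each, consider a random pair $(\beta,A)$ chosen in proportion to the current weights. Let $\mu$ be the distribution of a uniform member of $\beta$, and let $\nu$ be the distribution of $A$. These distributions satisfy the promise of Definition 5.

The quantity $\mu(f)-\nu(f)$ can be computed exactly. With $O(\Lambda\log(2L/\delta))$ calls to the separator, we therefore find an $f$ for which it is at least $\gamma$, except with probability $\delta/L$. Multiply the weight of each pair $\pi$ by $1-\gamma G_f(\pi)/2$.

The weighted mean of $G_f$ is $\mu(f)-\nu(f)$, so each iteration multiplies the total weight by at most $1-\gamma^2/2$. The final total is at most $Qe^{-L\gamma^2/2}$.

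For $|x|\le1/2$ we have $1-x\ge e^{-x-x^2}$. A pair whose gains have a non-positive sum would thus have final weight at least $e^{-L\gamma^2/4}$. This is impossible, since $L>4\gamma^{-2}\ln Q$.

Let $\sigma$ be the sum of the $L$ functions found, and let $\tau=\max_{A\in\mathcal A}\sigma(A)$. Every pair has positive total gain, so the mean of $\sigma$ on each bag exceeds $\tau$. The function that is $1$ exactly when $\sigma>\tau$ has the required property.

This function is determined by $O(L\Lambda)$ bits, from which a circuit is built in polynomial time. All weights are rationals of polynomial bit length. ∎

**Proof of lemma 3.** We use the following form of the small-error approximation of OR [3, 16]. There is a constant $c_0$ such that, for every integer $r\ge1$ and every $0<\eta\le1/2$, some real polynomial $p$ of degree at most $\min\{r,c_0\sqrt{r\log(1/\eta)}\}$ satisfies

$$p(0)=1,\qquad |p(i)|\le\eta\quad(1\le i\le r).$$

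Take $\eta=1/(8n)$, and let $d$ be the integer part of this degree bound. We choose $r$ below.

Newton's formula gives $p(x)=\sum_{i=0}^d c_i\binom xi$, with $c_i=\sum_{j=0}^i(-1)^{i-j}\binom ij p(j)$. Since $d\le r$, we have $|c_i|\le2^i$.

*1. Separation from a good set.* For $Z\subseteq\mathcal C$, call $A$ *light* if $|A\setminus Z|\le r$. Call $Z$ *good* if both of the following hold:

– every light $A$ satisfies $|A\cap\mathcal P|\le r$;

– the light spurious sets have $\mu$-probability at least $1/(2n)$.

Let $f_{Z,T}(A)$ be $1$ if $A$ is light and $T\subseteq A$, and $0$ otherwise. Consider

$$\psi=\sum_{T\subseteq\mathcal P,\ |T|\le d}c_{|T|}\,f_{Z,T}.$$

Then $\psi(A)=p(|A\cap\mathcal P|)$ on light sets, and $\psi(A)=0$ elsewhere. If $Z$ is good, $\psi$ equals $1$ on light spurious sets and has absolute value at most $\eta$ on all other sets. Therefore

$$\mu(\psi)-\nu(\psi)\ge\frac1{2n}-2\eta=\frac1{4n}.$$

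The absolute values of the coefficients sum to at most $\sum_{i\le d}(2m)^i\le(2m+1)^d$. Hence some $f_{Z,T}$, or its complement, satisfies

$$\mu(f)-\nu(f)\ge\frac1{4n(2m+1)^d}.$$

We find such a function by trying all $T\subseteq\mathcal C$ with $|T|\le d$. There are at most $(m+1)^d$ of them, and each function has a circuit of size polynomial in $m$.

*2. The bound in $s$.* Take $r=\max\{1,s\}$. The set $Z=\mathcal C$ is good, and $d=O(1+\sqrt{s\log n})$.

*3. The bound in $k$.* Take

$$r=\max\{1,\lceil(k^2/\log n)^{1/3}\rceil\},\qquad J=\lfloor k/r\rfloor.$$

Then $J\le(k\log n)^{1/3}$. If $r=1$, then $d\le1$. Otherwise $r\le2(k^2/\log n)^{1/3}$, and $d=O((k\log n)^{1/3})$.

Draw $J$ independent sets from $\mu$. Let $Z_j$ be the union of the first $j$, with $Z_0=\emptyset$, and apply step 1 to every $Z_j$.

A spurious set $Z_j$ always satisfies the first condition for being good. If it is not good, then with probability at least $1/(2n)$ the next draw is spurious and has more than $r$ elements outside $Z_j$. If this happens $J$ times in succession, $Z_J$ is spurious and has at least $Jr$ elements. Every spurious $A$ then satisfies $|A\setminus Z_J|\le k-Jr<r$, so $Z_J$ is good.

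Thus one of $Z_0,\ldots,Z_J$ is good with probability at least $(2n)^{-J}$. Choosing between steps 2 and 3 according to the minimum in $\theta$ gives the stated cost. ∎

## C Proof of theorem 1

We assume a separator of cost $\Lambda$ and prove the theorem with $K=(\Lambda mn)^{O(1)}$. Lemma 3 then gives the stated value.

By Lemma 1, $\mathcal P$ still passes the test over $\overline B$, so we may assume that $B$ is total. No clause of $\mathcal P$ is deleted in Figure 1.

*1. The invariant.* We prove by induction on $t$ that, in every task,

$$S_t\cup E\text{ is consistent},\qquad |S_t\cap E|\ge\min\{t,|E|\}.$$

This holds for $t=0$. Assuming it for $t$, we obtain three facts.

– *The live set of a positive example is not spurious.* Some instance of a clause of $\mathcal P$ covers the example. Its body lies in $E\cup B$, so none of its literals is false in $S_t\cup B$.

– *No negative example fires.* Every instance of a remaining clause with that head has a literal false in $E\cup B$. This literal cannot belong to $S_t\cup B$.

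– *Every bag contains a spurious set.* In a blocked task, let $e_i$ be the first literal outside $S_t$ in the enumeration of Lemma 1. Its atom $a$ is undecided, because $S_t\cup E$ is consistent. By monotonicity, $e_i\in\mathcal F_{\mathcal P,B}(S_t)$. If $e_i=a$, then $a$ fires, which is impossible in a blocked task. Hence $e_i=\neg a$, and $A_t(a)$ contains no clause of $\mathcal P$.

By the first and third facts, Lemma 2 applies, with $Q=N^2g$ and failure probability $\delta/n$. It supplies $h_t$.

The update gives at most one value to each undecided atom. It makes no negative example true, by the second fact. It makes no positive example false, since $h_t$ vanishes on $\mathcal A$. Thus $S_{t+1}\cup E$ is consistent.

Suppose that $E\not\subseteq S_t$. If the task is not blocked, an undecided positive example fires. If it is blocked, $h_t$ is $1$ on the live set of an undecided negative example, which does not fire and is therefore made false. In both cases a new literal of $E$ is added.

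This proves the invariant. In particular, $E\subseteq S_n$ in every task.

*2. The program $H$.* All invented predicates have the arity of $q$. The predicates $pos_0$ and $neg_0$ have no clauses. For each $t<n$ and each remaining clause $C$, include two copies of $C$, changing the predicates as follows and keeping all arguments and basic literals.

| Head predicate | A body literal $q$ becomes | A body literal $\neg q$ becomes |
|---|---|---|
| $fire_t$ | $pos_t$ | $neg_t$ |
| $live_{C,t}$ | $\neg neg_t$ | $\neg pos_t$ |

Represent each gate of $h_t$ by a new predicate applied to a tuple $\bar X$ of distinct variables. A conjunction or negation needs one clause, and a disjunction needs two. The constant $1$ needs a unit clause, and the constant $0$ needs none. The input associated with $C$ is $live_{C,t}$, which has no clause if $C$ was deleted. Call the output predicate $ref_t$.

Add the following clauses for $t<n$:

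$$
\begin{array}{l}
pos_{t+1}(\bar X)\leftarrow pos_t(\bar X).\\
pos_{t+1}(\bar X)\leftarrow fire_t(\bar X),\neg neg_t(\bar X).\\
neg_{t+1}(\bar X)\leftarrow neg_t(\bar X).\\
neg_{t+1}(\bar X)\leftarrow ref_t(\bar X),\neg fire_t(\bar X),\neg pos_t(\bar X).
\end{array}
$$

Finally, add

$$q(\bar X)\leftarrow pos_n(\bar X).\qquad\qquad q(\bar X)\leftarrow\neg neg_n(\bar X),q(\bar X).$$

The invented predicates are defined without recursion and do not depend on $q$. Their semantics over a total $B$ is therefore total. By induction, $pos_t$ and $neg_t$ represent $S_t^+$ and $S_t^-$.

The last two clauses make $q$ true on $S_n^+$, false on $S_n^-$ and undefined elsewhere. Thus $\mathcal M_H(B)=S_n$ over every total knowledge base. Together with step 1, this proves conclusion 1.

*3. Size and time.* The program is determined by the set of remaining clauses and by the $n$ circuits. These require $m+O(n\Lambda^3\log(Ng))$ bits, which proves conclusion 2. Each round consists of a scan of the ground instances, one application of Lemma 2, and evaluations of $h_t$. This gives the time bound.

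*4. Generalization.* We apply Occam's argument [2]. By conclusion 2, all successful outputs belong to a fixed family of at most $2(Ng)^K$ programs. A program with error greater than $\varepsilon$ succeeds on all $N$ independent tasks with probability at most $e^{-\varepsilon N}$. The probability that any such program in the family does so is at most

$$2(Ng)^Ke^{-\varepsilon N}\le\delta.$$

Adding the failure probability of the algorithm proves conclusion 3.

*5. Reformulation.* Suppose that $E=\mathcal M_{\mathcal P}(B)$ in every task. Then $\mathcal F_{\mathcal P,B}(E)=E$, and $\mathcal P$ passes the test by Lemma 1. Make two changes in Figure 1:

– also delete every clause having an instance that covers an atom outside $E^+$;

– put in $\mathcal A$ the live sets of all $q$-atoms outside $E^-$.

The fixpoint equation shows that no clause of $\mathcal P$ is deleted. We strengthen the invariant by adding $S_t\subseteq E$.

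For $a\notin E^-$, the fixpoint equation gives an instance of $\mathcal P$ with head $a$ and no literal false in $E\cup B$. Hence $A_t(a)$ is not spurious, and Lemma 2 still applies. An atom that fires belongs to $E^+$ by the additional deletion rule. An atom refuted by $h_t$ belongs to $E^-$ by the choice of $\mathcal A$. Thus $S_{t+1}\subseteq E$.

The progress argument is unchanged, so $S_n=E$. Steps 2 to 4 apply as before. ∎

**Proof of corollary 1.** For each example $a$, let $E_a$ consist of the literals of $E$ whose atoms are reachable from $a$. Restrict the enumeration of Lemma 1 to $E_a$. We check that it is still a valid enumeration.

For a positive example, the instance that derives it is a covering instance. All its $q$-literals occur in a dependency of $\mathcal C'_{rec}$, since $\mathcal P\subseteq\mathcal C'$, so they belong to $E_a$.

For a negative example, consider an instance of $\mathcal P$ with that head and no basic literal false in $B$. It has a literal whose complement occurs earlier in the enumeration. This literal occurs in the corresponding dependency, so its complement belongs to $E_a$.

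Thus $\mathcal P$ passes the test on each of the $N$ tasks $(U,B,E_a)$. Apply Theorem 1 to these tasks. They share the same knowledge base, and the union of their examples is $E$. ∎

## D Proof of theorem 2

Membership in NP follows by guessing the subprogram and running the test.

For hardness, take a 3-CNF formula with $v$ variables and put $m=2v+1$. Associate $C_1,\ldots,C_{2v}$ with its literals. The task is a disjoint union of the following gadgets, and every basic atom not listed is false. The examples are total, so passing the test is equivalent to proving them.

– For a set $A$ of indices, take two elements $a,b$, the facts $r_j(a,b)$ for $j\in A$, and the examples $q(a),\neg q(b)$. These examples are proved exactly when the subprogram contains some $C_j$ with $j\in A$. Use this gadget for $A=\{m\}$ and for the set of literals of each clause of the formula.

– For each pair $j,j'$ of opposite literals, take the facts

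$$r_m(a_1,b_1),\quad r_j(b_1,a_2),\quad r_m(a_2,b_2),\quad r_{j'}(b_2,a_1),$$

and the examples $q(a_1),q(a_2),\neg q(b_1),\neg q(b_2)$.

The first gadget forces $C_m$ to be selected. In the second gadget, if both $C_j$ and $C_{j'}$ are selected, all four atoms are undefined. Otherwise one of the $q(b_i)$ fails immediately, and the other three examples follow around the cycle.

A subprogram therefore passes the test exactly when it contains $C_m$ and selects a consistent set of literals meeting every clause. Such a subprogram exists exactly when the formula is satisfiable.

After repeated clauses of the formula are removed, $n$ and $g$ are polynomial in $v$. Running a $2^{o(m)}\mathrm{poly}(g)$ search algorithm with a time limit, and checking its answer, would decide 3-SAT in time $2^{o(v)}$. ∎

## E Proof of theorem 3

We use the standard hybrid argument in the following form.

**Lemma 4.** *Let $\Psi$ be a Boolean function of $\ell$ coordinates whose expectation under $\mu_1\times\cdots\times\mu_\ell$ exceeds its expectation under $\nu_1\times\cdots\times\nu_\ell$ by at least $1/2$. Choose $i$ uniformly. Fix the coordinates $j<i$ according to $\mu_j$ and the coordinates $j>i$ according to $\nu_j$. With probability at least $1/(4\ell)$, the resulting function $f$ of coordinate $i$ satisfies $\mu_i(f)-\nu_i(f)\ge1/(4\ell)$.*

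*Proof.* By telescoping, the expectation of $\mu_i(f)-\nu_i(f)$ is at least $1/(2\ell)$. This quantity never exceeds $1$, which gives the claim. ∎

**Proof that 1 implies 2.** By annex C, it suffices to build a separator of polynomial cost.

Encode a tuple $(A_1,\ldots,A_\ell)$ of subsets of $\mathcal C$ by $\ell m$ bits. The statement that some $A_i$ is spurious is a DNF formula $\Phi$ with $\ell$ terms. With error and failure probability $1/10$, the assumed learner takes time at most $(\ell m)^{c_1}$ for some constant $c_1$. Choose $\ell\ge2$, polynomial in $m,n$, such that

$$(\ell m)^{c_1}e^{-\ell/n}\le1/100.$$

Run the learner, with this time limit, on an even mixture of $\mu^\ell$ labelled $1$ and $\nu^\ell$ labelled $0$. The label $0$ always agrees with $\Phi$. Conditioning $\mu^\ell$ on $\Phi=1$ changes it by at most $e^{-\ell/n}$ in total variation. The whole run is therefore within $1/100$ of a run on correctly labelled examples.

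With probability at least $0.89$, the output $\Psi$ has error at most $1/10$ on the conditioned mixture. It then satisfies $\mu^\ell(\Psi)\ge0.79$ and $\nu^\ell(\Psi)\le0.2$. Lemma 4 gives a separator of polynomial cost.

**Proof that 2 implies 3.** For total tasks over $\mathcal W_m$, the bound $g$ can be taken polynomial in $m,n$. Apply conclusion 3 of Theorem 1. The resulting program can be evaluated in polynomial time.

**Proof that 3 implies 1.** Let $\Phi$ be an unknown DNF formula with $v$ variables and $z$ terms. Put $\ell=z(v+5)$ and $R=R(2v,2\ell)$. If $R>2^v$, tabulating the examples learns $\Phi$ within the claimed time. We therefore assume $R\le2^v$.

We construct a weak learner for an arbitrary distribution $D$. Let $\rho=D(\Phi)$. If $\rho\notin[1/3,2/3]$, a constant is already a weak hypothesis. Otherwise we can sample efficiently from the distributions $D^+$ and $D^-$ obtained by conditioning on $\Phi=1$ and $\Phi=0$.

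Some term $\Theta$ of $\Phi$ has probability at least $1/z$ under $D^+$. It has probability $0$ under $D^-$. Associate the clauses of $\mathcal W_{2v}$ with the literals, and let $\mathcal P$ correspond to the literals of $\Theta$.

*1. A random task.* The domain is the set of integers modulo $2\ell$. Choose a fair bit $b$, and independently choose an assignment $x_i$ for each element $i$.

– If $i\equiv b\pmod2$, draw $x_i$ from $D^+$ and put $\neg q(i)$ in $E$.

– Otherwise, draw $x_i$ from $D^-$ and put $q(i)$ in $E$.

Make $r_j(i,i+1)$ true exactly when $x_i$ falsifies literal $j$. All other basic atoms are false. Generating this task requires no knowledge of $\Theta$.

*2. The promise.* Suppose that some $x_{i_0}$ satisfies $\Theta$. Then $q(i_0)$ is a negative example, and every instance of $\mathcal P$ with this head has a false basic literal. So $\neg q(i_0)$ is derived immediately.

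The assignment $x_{i_0-1}$ comes from $D^-$ and falsifies a literal of $\Theta$. Hence $q(i_0-1)$ is derived next. Every instance with head $q(i_0-2)$ and a true basic literal contains $\neg q(i_0-1)$, so $\neg q(i_0-2)$ follows.

Continuing around the cycle enumerates $E$ as in Lemma 1. Every dependency has the form $q(i)\leftarrow\neg q(i+1)$, and none has head $q(i_0)$. Thus $\mathcal P$ passes the test and $\mathcal P_{rec}$ is acyclic.

For either value of $b$, the probability that no such $i_0$ exists is at most $e^{-\ell/z}=e^{-v-5}$. The predictor draws at most $2^v$ tasks. Its run is therefore within $e^{-5}<1/100$, in total variation, of a run on the distribution conditioned on the existence of $i_0$. Under this conditioning, $b$ remains fair.

*3. A weak hypothesis.* Let $\Psi(x_0,\ldots,x_{2\ell-1})$ be $1$ when the returned procedure, run with its time limit, makes $q(0)$ true. With probability at least $0.89$, the expectation of $\Psi$ is at least $0.79$ for $b=1$ and at most $0.21$ for $b=0$.

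These two cases are product distributions that exchange $D^+$ and $D^-$ in every coordinate. Apply Lemma 4, complementing the resulting function if necessary. With probability $\Omega(1/\ell)$ we obtain $f$ such that

$$D^+(f)-D^-(f)\ge\gamma=\frac1{8\ell}.$$

The accuracy of $f$ under $D$ is

$$\rho D^+(f)+(1-\rho)(1-D^-(f))\ \ge\ \frac12+\frac\gamma2-\Big|\rho-\frac12\Big|.$$

Hence either $f$ or a constant has accuracy at least $1/2+\gamma/4$. Repeating the construction and testing the candidates on fresh examples gives a weak learner with advantage $\gamma/8$.

Schapire's theorem [24] converts a distribution-free weak learner into a PAC learner, with overhead polynomial in its running time, the inverse advantage, $1/\varepsilon$ and $\log(1/\delta)$. This proves the implication and the quantitative statement. ∎

## F Proof of theorem 4

Let $\varphi(y,x)$ be a polynomial-time Boolean function with a $\kappa$-bit key $y$ and a $\kappa$-bit input $x$. The candidates are the clauses of $\mathcal W_{2\kappa}$, associated with the literals on $y$, together with

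$$C_*:\quad q(X)\leftarrow gate(X,Y,Z),q(Y),q(Z).$$

Let $\mathcal P_y$ consist of $C_*$ and the clauses whose literals are true under $y$.

Given $x$, build disjoint circuits $\Gamma_1$ and $\Gamma_0$ computing $\varphi(\cdot,x)$ and its negation. By pushing negations to the inputs, we may assume that they have only binary conjunctions and disjunctions, with leaves labelled by literals on $y$. Replace constants by $y_1\vee\neg y_1$ or $y_1\wedge\neg y_1$. Let $o_1,o_0$ be the output nodes.

**Promise (a).** The domain consists of the nodes of both circuits. The true basic atoms are:

– $gate(u,u',u'')$ for a conjunction $u$ with inputs $u',u''$;

– $gate(u,u',u')$ and $gate(u,u'',u'')$ for a disjunction $u$ with inputs $u',u''$;

– $r_j(u,o_{1-i})$ for each leaf $u$ of $\Gamma_i$ labelled $j$, where $i\in\{0,1\}$;

– $gate(u,o_i,o_i)$ for every node $u$ of $\Gamma_i$, where $i\in\{0,1\}$.

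Put $b=\varphi(y,x)$, so that $\Gamma_b$ evaluates to $1$ and $\Gamma_{1-b}$ to $0$. We compute the well-founded model of $\mathcal P_y$, identifying a node $u$ with the atom $q(u)$.

The nodes of value $0$ in $\Gamma_{1-b}$ form an unfounded set with respect to $\emptyset$. Indeed, this set contains $o_{1-b}$, which deals with the instances arising from the last group of facts. A conjunction of value $0$ has an input of value $0$, and a disjunction of value $0$ has two. For a leaf of value $0$, the corresponding clause is absent from $\mathcal P_y$. Thus $q(o_{1-b})$ becomes false.

The leaves of value $1$ in $\Gamma_b$ now become true. By induction, so do all its nodes of value $1$, including $o_b$. The last group of facts then makes every node of $\Gamma_b$ true.

Finally, the set of all nodes of $\Gamma_{1-b}$ is now unfounded. Every instance with head in this set and a true basic literal has either a positive body atom in the set or the false literal $\neg q(o_b)$.

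The well-founded model is therefore total: $q$ is true on $\Gamma_b$ and false on $\Gamma_{1-b}$. Take this model as $E$.

**Promise (b).** Keep only $\Gamma_1$ and omit the last group of facts. Replace the fact for each leaf $u$ labelled $j$ by $r_j(u,w)$, where $w$ is a new element. The atom $q(w)$ fails immediately, and Fitting's iteration then evaluates the circuit. Take as the only example $q(o_1)$ if $\varphi(y,x)=1$, and $\neg q(o_1)$ otherwise.

**Conclusion of the proof.** In both cases, $(U,B)$ is computable from $x$, and $E$ is computable from $x$ and $\varphi(y,x)$. We have $m=2\kappa+1$, and $n,g$ are polynomial in $\kappa$. By reading the value of $q(o_1)$, a predictor for either promise predicts $\varphi(y,x)$ on a fresh uniform input with probability at least $0.81$.

For a truly random function, an algorithm that has seen $2^{o(\kappa)}$ examples succeeds with probability at most $1/2+o(1)$. A predictor running in time $2^{o(\kappa)}$ therefore gives a distinguisher with constant advantage and polynomial overhead.

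One-way functions yield pseudorandom functions secure against polynomial time [12, 13], which proves the first assertion. For the second, the stated running time becomes $2^{\kappa^{1/3+o(1)}}$, contradicting security against time $2^{\kappa^\alpha}$. ∎
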